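\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sym}{\mathbb{S}}
\newcommand{\psd}{\mathbb{S}_+}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sp}{\mathcal{S}_1^+}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\scp}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cond}{Condition}

\begin{document}

\title{A short proof of the error bounds for\\
positive semidefinite least squares in trace regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Slawski, Li and Hein have shown that, for suitable designs, a low-rank
symmetric positive semidefinite (\textsf{spd}) matrix can be estimated by least
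squares over the \textsf{spd} cone with no penalty term. Their main theorem
bounds the nuclear norm of the error in terms of three design constants, and its
proof resolves two coupled inequalities in three cases. We obtain the theorem
from one orthogonal projection onto a line and the Cauchy--Schwarz inequality.
The argument has no cases and needs no further assumptions. It gives a bound that
is smaller by a factor of at least four and that can hold with equality, whatever
the values of the three constants. We also derive their slow rate bound on the
prediction error without a spectral decomposition or convex duality.
\end{abstract}

\section{Introduction}\label{sec:introduction}

In trace regression with a symmetric positive semidefinite (\textsf{spd}) target,
one observes
\begin{equation}\label{eq:model}
y_i = \tr(X_i \Sigma^*) + \eps_i, \quad i = 1,\ldots,n,
\end{equation}
where the $X_i$ are known symmetric $m \times m$ matrices, the $\eps_i$ are noise
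terms, and $\Sigma^*$ is an unknown element of the \textsf{spd} cone $\psd^m$.
Phase retrieval, quantum state tomography and covariance estimation from
quadratic measurements lead to models of this kind, often with fewer observations
than unknowns. The customary remedy is a nuclear norm penalty. Slawski, Li and
Hein \cite{SLH} identified conditions on the design under which the constraint
can take the place of the penalty, so that one may use
\begin{equation}\label{eq:estimator}
\wh{\Sigma} \in \argmin_{\Sigma \in \psd^m} \;
\frac{1}{2n} \sum_{i=1}^n \big(y_i - \tr(X_i \Sigma)\big)^2 .
\end{equation}
Their main result, Theorem~2 in \cite{SLH}, bounds the nuclear norm of
$\wh{\Sigma} - \Sigma^*$ by the largest of three expressions in a noise level
$\lambda_0$, a separability constant $\tau^2$, a restricted eigenvalue $\phi^2$
and a correlation constant $\mu$. In the present paper we prove, in a few lines,
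the stronger bound
\begin{equation*}
\norm{\wh{\Sigma} - \Sigma^*}_1 \leq
\lambda_0 \left\{ \frac{1}{\phi^2}
+ \frac{1}{\tau^2} \Big(1 + \frac{\mu}{\phi^2} \Big)^2 \right\}.
\end{equation*}

\textbf{Related work.} The only earlier proof of that theorem known to us is the
one in \cite[Appendix~H]{SLH}. It splits the error into a part in the tangent
space at $\Sigma^*$ and an \textsf{spd} remainder, and so does ours. This
splitting is familiar from phase retrieval \cite{CandesLi, CSV, DemanetHand}. The
proof in \cite{SLH} then distinguishes cases according to the sizes of the two
parts. Similar case distinctions occur in the analysis of sign-constrained
regression in \cite{KoikeTanoue, Meinshausen}.

In \cite[Section~4.1]{SlawskiHein}, Slawski and Hein decouple non-negative least
squares into two subproblems by projecting onto the span of the columns in the
support. The resulting error bound requires the non-zero coefficients to be large
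enough. This is the closest precursor of our projection step. We project the
fitted error, not the optimization problem, and we project it onto a single line.
No lower bound on the non-zero eigenvalues of $\Sigma^*$ is needed.

In \cite[Theorem~4]{KKRT}, the distance between two \textsf{spd} matrices, one of
them of low rank, is bounded by the distance between their measurements, and the
estimator is inserted only afterwards. We proceed in the same order, which is
also the pattern of the compatibility condition for the lasso \cite{vdGB}. The
result in \cite{KKRT} concerns random rank-one designs and rests on a null space
property, so it does not cover the general fixed designs considered here.

In \cite[Theorem~1]{DingUdell}, an orthogonal decomposition of the variable
yields error bounds for conic programs. These contain a factor analogous to
$1 + \mu/\phi^2$, expressed through extreme singular values.

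\textbf{Outline and contributions of the paper.} Section~\ref{sec:analysis}
states sharpened forms of both theorems of \cite{SLH}, numbered as they are
there, and shows that they imply the original statements.
Section~\ref{sec:conclusion} concludes, and the proofs are in the appendix. Our
main contribution is the proof of Theorem~\ref{theo:estimation}. It consists of
the standard inequality \eqref{eq:basic} and Appendix~\ref{app:estimation}, and
it uses none of the other results. Proposition~\ref{prop:sharp} shows that the
bound is optimal. The only result we quote without proof is a Gaussian tail bound
for $\lambda_0$, which is quoted in \cite{SLH} as well.

\textbf{Notation.} The space $\sym^m$ of real symmetric $m \times m$ matrices
carries the inner product $\scp{M}{M'} = \tr(M M')$ and the semidefinite order
$\succeq$. The nuclear, Frobenius and spectral norms of a matrix are
$\norm{\cdot}_1$, $\norm{\cdot}_F$ and $\norm{\cdot}_{\infty}$, and
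$\norm{\cdot}_2$ is the Euclidean norm on $\R^n$. We write
$\Sp = \{M \in \psd^m : \tr(M) = 1\}$ and recall that $\norm{M}_1 = \tr(M)$ for
$M \succeq 0$. The sampling operator $\X: \sym^m \to \R^n$ is
$\X(M) = (\tr(X_i M))_{i=1}^n$, with adjoint $\X^*(v) = \sum_i v_i X_i$. Finally,
\begin{equation*}
\A = \X / \sqrt{n}, \qquad
\lambda_0 = \frac{1}{n} \norm{\X^*(\eps)}_{\infty}, \qquad
\wh{\Delta} = \wh{\Sigma} - \Sigma^* .
\end{equation*}

\section{Analysis}\label{sec:analysis}

\textbf{Preliminaries.} Throughout, $\wh{\Sigma}$ is any minimizer in
\eqref{eq:estimator}. The vector $\eps \in \R^n$ is arbitrary unless a
distribution is specified, so the Gaussian model of \cite{SLH} is included. The
prediction error is $\norm{\A(\wh{\Delta})}_2^2$ and the estimation error is
$\norm{\wh{\Delta}}_1$.

For $h \in [0,1]$, the matrix $\wh{\Sigma} - h \wh{\Delta}$ is feasible and has
residual $\eps - (1-h) \X(\wh{\Delta})$. The squared norm of this residual is
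smallest at $h = 0$, so its derivative there,
$2 \scp{\eps - \X(\wh{\Delta})}{\X(\wh{\Delta})}$, is non-negative. By H\"older's
inequality,
\begin{equation}\label{eq:basic}
\norm{\A(\wh{\Delta})}_2^2 \leq \frac{1}{n} \scp{\X^*(\eps)}{\wh{\Delta}}
\leq \lambda_0 \norm{\wh{\Delta}}_1 .
\end{equation}
This use of first-order optimality is standard, cf.~\cite{KLT}. Each of the two
theorems follows by combining \eqref{eq:basic} with a bound on
$\norm{\wh{\Delta}}_1$ in terms of $\norm{\A(\wh{\Delta})}_2$ that uses nothing
about $\wh{\Sigma}$ except $\wh{\Sigma} \succeq 0$.

\subsection{Slow rate for the prediction error}

We start with the bound that makes no assumption on the rank of $\Sigma^*$.

\textbf{Condition on $\X$.} The following is Condition~1 of \cite{SLH}.

\begin{cond}\label{cond:slow}
For some $R_* > 1$ and $\tau_* > 0$, all $A \in R_* \Sp$ and $B \in \Sp$ satisfy
$\norm{\A(A - B)}_2 \geq \tau_*$.
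\end{cond}

\begin{theo}\label{theo:slow}
Under model \eqref{eq:model} and Condition~\ref{cond:slow},
\begin{equation}\label{eq:slow}
\frac{1}{n} \norm{\X(\wh{\Sigma}) - \X(\Sigma^*)}_2^2 \leq
\max \left\{ (1 + R_*) \lambda_0 \norm{\Sigma^*}_1, \;
\frac{(1 + R_*)^2 \lambda_0^2}{\tau_*^2} \right\}.
\end{equation}
For any design, if the $\eps_i$ are i.i.d.~$N(0,\sigma^2)$ and $\nu \geq 0$, then
with probability at least $1 - (2m)^{-\nu}$,
\begin{equation}\label{eq:lambda}
\lambda_0 \leq \sigma \sqrt{2 (1 + \nu) \log(2m) \frac{V_n^2}{n}},
\qquad V_n^2 = \Big\lVert \frac{1}{n} \sum_{i=1}^n X_i^2 \Big\rVert_{\infty}.
\end{equation}
\end{theo}

\noindent\emph{Remarks.}
\begin{enumerate}
\item Theorem~1 in \cite{SLH} has the right hand side
\begin{equation*}
\max \big\{ 2 (1 + R_*) \lambda_0 \norm{\Sigma^*}_1, \;
2 \lambda_0 \norm{\Sigma^*}_1 + 8 (\lambda_0 R_* / \tau_*)^2 \big\}.
\end{equation*}
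Since $1 + R_* \leq 2 R_*$, this is at least twice the right hand side of
\eqref{eq:slow}.
\item The proof in \cite{SLH} splits $\wh{\Delta}$ into its positive and negative
spectral parts, bounds the latter in a lemma, and uses Lagrangian duality to
extend Condition~\ref{cond:slow} to trace ratios above $R_*$. We instead add the
same multiple of the identity to $\wh{\Sigma}$ and $\Sigma^*$. This preserves
their difference and brings the ratio of their traces down to exactly $R_*$.
\end{enumerate}

\subsection{Sharp bound on the estimation error}

We now come to the main theorem, in which $\Sigma^*$ has rank $r$ with
$1 \leq r < m$.

\textbf{Preliminaries.} Let $P$ be the orthogonal projector onto the kernel of
$\Sigma^*$. The tangent space at $\Sigma^*$ to the symmetric matrices of rank
$r$, and its orthogonal complement, are
\begin{equation*}
\TT = \{M \in \sym^m : P M P = 0\}, \qquad
\TT^{\perp} = \{M \in \sym^m : P M P = M\}.
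\end{equation*}

\textbf{Conditions on $\X$.} The separability constant, the restricted eigenvalue
and the correlation constant of \cite{SLH} are, in this order,
\begin{align*}
\tau^2(\TT) &= \min \big\{ \norm{\A(\Theta - \Lambda)}_2^2 : \;
  \Theta \in \TT, \; \Lambda \in \TT^{\perp} \cap \Sp \big\}, \\
\phi^2(\TT) &= \min \big\{ \norm{\A(\Theta)}_2^2 : \;
  \Theta \in \TT, \; \norm{\Theta}_1 = 1 \big\}, \\
\mu(\TT) &= \max \big\{ \scp{\A(\Theta)}{\A(\Lambda)} : \;
  \Theta \in \TT, \; \norm{\Theta}_1 \leq 1, \;
  \Lambda \in \TT^{\perp} \cap \Sp \big\}.
\end{align*}
We mostly omit the argument $\TT$. We assume $\tau, \phi > 0$, since the bound in
\cite{SLH} is void otherwise. By rescaling and because $\TT = -\TT$, every
$\Theta \in \TT$ and every \textsf{spd} $\Lambda \in \TT^{\perp}$ satisfy
\begin{align}
\norm{\A(\Theta + \Lambda)}_2 &\geq \tau \tr(\Lambda), \label{eq:tau} \\
\norm{\A(\Theta)}_2 &\geq \phi \norm{\Theta}_1, \label{eq:phi} \\
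|\scp{\A(\Theta)}{\A(\Lambda)}| &\leq \mu \norm{\Theta}_1 \tr(\Lambda).
\label{eq:mu}
\end{align}
The three constants will enter only through
\begin{equation*}
K = \frac{1}{\phi^2} + \frac{(1 + \kappa)^2}{\tau^2},
\qquad \text{where} \quad \kappa = \frac{\mu}{\phi^2}.
\end{equation*}
We first record a negative result, which shows how much one can hope to prove.

\begin{prop}\label{prop:sharp}
Let $1 \leq r < m$, $\tau, \phi, \lambda > 0$ and $\mu \geq 0$ be given. There are
a matrix $\Sigma^* \in \psd^m$ of rank $r$, a design with $n = mr + 1$ whose
constants are $\tau^2$, $\phi^2$ and $\mu$, and a noise vector with
$\lambda_0 = \lambda$, such that every minimizer in \eqref{eq:estimator} has
estimation error $K \lambda_0$ and prediction error $K \lambda_0^2$.
\end{prop}

\textbf{Main result.} The errors in Proposition~\ref{prop:sharp} are the largest
possible.

\begin{theo}\label{theo:estimation}
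Under model \eqref{eq:model}, with $\Sigma^*$ of rank $1 \leq r < m$ and
$\tau, \phi > 0$,
\begin{equation*}
\norm{\wh{\Sigma} - \Sigma^*}_1 \leq K \lambda_0
\qquad \text{and} \qquad
\frac{1}{n} \norm{\X(\wh{\Sigma}) - \X(\Sigma^*)}_2^2 \leq K \lambda_0^2 .
\end{equation*}
\end{theo}

\noindent\emph{Remarks.}
\begin{enumerate}
\item In our notation, Theorem~2 in \cite{SLH} asserts that
$\norm{\wh{\Sigma} - \Sigma^*}_1$ is at most
\begin{equation*}
\max \left\{
\frac{8 \lambda_0 \kappa}{\tau^2} \Big( \frac{3}{2} + \kappa \Big)
+ 4 \lambda_0 \Big( \frac{1}{\phi^2} + \frac{1}{\tau^2} \Big), \;\;
\frac{8 \lambda_0 (1 + \kappa)}{\phi^2}, \;\;
\frac{8 \lambda_0}{\tau^2} \right\}.
\end{equation*}
The first entry equals
$4 K \lambda_0 + 4 \lambda_0 \kappa (1 + \kappa) / \tau^2 \geq 4 K \lambda_0$.
Hence Theorem~\ref{theo:estimation} implies that statement in full. A factor of
two in the improvement is due to \eqref{eq:basic}, which appears in \cite{SLH}
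with $2 \lambda_0$ in place of $\lambda_0$.
\item In \cite{SLH}, the noise is brought in at the start. This produces a bound
on each of the two parts of $\wh{\Delta}$ that involves the ratio of their norms,
and three cases are needed to eliminate the ratios. We leave the noise to the
last step. The inequalities before it are then linear, and one can simply be
substituted into the next.
\item The authors of \cite{SLH} leave open whether $\mu$ has to appear in their
bound. Since $K \to \infty$ as $\mu \to \infty$, Proposition~\ref{prop:sharp}
shows that no function of $\lambda_0$, $\tau$, $\phi$, $m$, $n$ and $r$ alone
bounds the estimation error. This settles the question for bounds that, like
theirs and ours, hold for every noise vector. We make no claim of optimality for
typical Gaussian noise or for a particular random design.
\end{enumerate}

\section{Conclusion}\label{sec:conclusion}

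We have derived both error bounds of \cite{SLH} by separating what follows from
the \textsf{spd} constraint from what follows from least squares optimality. For
the estimation error, the first part reduces to Euclidean geometry in a plane and
yields the optimal constant. How $\tau$, $\phi$ and $\mu$ scale for random
designs is a separate question, which is studied numerically in \cite{SLH} and is
not addressed here.

\begin{thebibliography}{99}

\bibitem{CandesLi} E.~Cand\`es and X.~Li. Solving quadratic equations via
PhaseLift when there are about as many equations as unknowns.
\emph{Foundations of Computational Mathematics}, 14, 2014. arXiv:1208.6247.

\bibitem{CSV} E.~Cand\`es, T.~Strohmer, and V.~Voroninski. PhaseLift: exact and
stable signal recovery from magnitude measurements via convex programming.
\emph{Communications on Pure and Applied Mathematics}, 66, 2013.
arXiv:1109.4499.

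\bibitem{DemanetHand} L.~Demanet and P.~Hand. Stable optimizationless recovery
from phaseless linear measurements. \emph{Journal of Fourier Analysis and
Applications}, 20, 2014. arXiv:1208.1803.

\bibitem{DingUdell} L.~Ding and M.~Udell. A strict complementarity approach to
error bound and sensitivity of solution of conic programs. arXiv:2012.00183.

\bibitem{KKRT} M.~Kabanava, R.~Kueng, H.~Rauhut, and U.~Terstiege. Stable
low-rank matrix recovery via null space properties. \emph{Information and
Inference}, 5, 2016. Numbering as in arXiv:1507.07184.

\bibitem{KoikeTanoue} Y.~Koike and Y.~Tanoue. Oracle inequalities for sign
constrained generalized linear models. arXiv:1711.03342.

\bibitem{KLT} V.~Koltchinskii, K.~Lounici, and A.~Tsybakov. Nuclear-norm
penalization and optimal rates for noisy low-rank matrix completion.
\emph{The Annals of Statistics}, 39, 2011. arXiv:1011.6256.

\bibitem{Meinshausen} N.~Meinshausen. Sign-constrained least squares estimation
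for high-dimensional regression. \emph{Electronic Journal of Statistics}, 7,
2013. arXiv:1202.0889.

\bibitem{SlawskiHein} M.~Slawski and M.~Hein. Non-negative least squares for
high-dimensional linear models: consistency and sparse recovery without
regularization. \emph{Electronic Journal of Statistics}, 7, 2013. Numbering as in
arXiv:1205.0953.

\bibitem{SLH} M.~Slawski, P.~Li, and M.~Hein. Regularization-free estimation in
trace regression with symmetric positive semidefinite matrices. In
\emph{Advances in Neural Information Processing Systems 28}, pages 2782--2790,
2015. Numbering as in arXiv:1504.06305.

\bibitem{Tropp} J.~Tropp. User-friendly tail bounds for sums of random matrices.
\emph{Foundations of Computational Mathematics}, 12:389--434, 2012.

\bibitem{vdGB} S.~van de Geer and P.~B\"uhlmann. On the conditions used to prove
oracle results for the Lasso. \emph{Electronic Journal of Statistics},
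3:1360--1392, 2009.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{theo:slow}}\label{app:slow}

Put $p = \norm{\A(\wh{\Delta})}_2$, $s = \tr(\Sigma^*)$ and
$t = \tr(\wh{\Delta}) / (R_* - 1)$. If $t > s$, let $D = (t - s) I_m / m$. Then
$(\wh{\Sigma} + D)/t \in R_* \Sp$ and $(\Sigma^* + D)/t \in \Sp$, so
Condition~\ref{cond:slow} gives $p \geq \tau_* t$. Thus
$t \leq \max\{s, p/\tau_*\}$ always holds, and
\begin{equation*}
\norm{\wh{\Delta}}_1 \leq \tr(\wh{\Sigma}) + \tr(\Sigma^*)
= 2 s + (R_* - 1) t \leq (1 + R_*) \max\{s, p/\tau_*\}.
\end{equation*}
By \eqref{eq:basic}, either $p^2 \leq (1 + R_*) \lambda_0 s$ or
$p \leq (1 + R_*) \lambda_0 / \tau_*$, which is \eqref{eq:slow}.

\emph{Bound on $\lambda_0$.} Here we argue as in \cite{SLH}. Theorem~4.1 in
\cite{Tropp} states that for fixed $X_i \in \sym^m$, not all zero, independent
standard Gaussian variables $g_i$, and $u \geq 0$,
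\begin{equation*}
\mathbf{P} \Big( \Big\lVert \sum_{i=1}^n g_i X_i \Big\rVert_{\infty} \geq u \Big)
\leq 2 m \exp \Big( - \frac{u^2}{2 n V_n^2} \Big).
\end{equation*}
Taking $\eps_i = \sigma g_i$ and $u^2 = 2 (1 + \nu) \log(2m) \, n V_n^2$ gives
\eqref{eq:lambda}. If all $X_i$ vanish, then $\lambda_0 = 0$. \qed

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

Partition $M \in \sym^m$ into blocks, with $M_{11}$ of size $r \times r$.
Identify $\R^n$ with $\R^{r \times m} \times \R$, put $\kappa = \mu / \phi^2$, and
define
\begin{equation*}
\A(M) = \Big( \phi \sqrt{r} \,
\big[ \, M_{11} + \tfrac{\kappa}{r} \tr(M_{22}) I_r, \;\; 2 M_{12} \, \big], \;\;
\tau \tr(M_{22}) \Big).
\end{equation*}
Each coordinate is a linear functional on $\sym^m$, so $\X = \sqrt{n} \A$ is a
sampling operator. We will take $\Sigma^*$ to be a positive multiple of
$J = \diag(I_r / r, 0)$, so that $\TT = \{M : M_{22} = 0\}$. For all
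$M \in \sym^m$ and $F \in \TT^{\perp} \cap \Sp$,
\begin{equation}\label{eq:example}
\scp{\A(J)}{\A(M)} = \phi^2 \big( \tr(M_{11}) + \kappa \tr(M_{22}) \big),
\qquad \A(F) = \kappa \A(J) + (0, \tau).
\end{equation}

\emph{The constants.} Any $\Theta \in \TT$ equals $(B + B^{\top})/2$, where the
first $r$ rows of $B$ are $[\Theta_{11}, 2 \Theta_{12}]$ and the others are zero.
Hence
\begin{equation*}
\norm{\Theta}_1 \leq \norm{B}_1 \leq \sqrt{r} \norm{B}_F
= \norm{\A(\Theta)}_2 / \phi,
\end{equation*}
with equality for $\Theta = J$. This gives $\phi(\TT) = \phi$. The last
coordinate of $\A$ vanishes on $\TT$, so by \eqref{eq:example} each $\A(F)$ is at
distance $\tau$ from $\A(\TT)$. This gives $\tau(\TT) = \tau$. Also by
\eqref{eq:example}, $\scp{\A(\Theta)}{\A(F)} = \mu \tr(\Theta)$ for
$\Theta \in \TT$, which gives $\mu(\TT) = \mu$.

\emph{The errors.} Fix $F \in \TT^{\perp} \cap \Sp$ and set
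\begin{equation*}
b = \frac{\lambda (1 + \kappa)}{\tau^2}, \qquad c = \frac{\lambda}{\phi^2},
\qquad \Sigma^* = (\kappa b + c) J, \qquad \eps = \X(b F - \Sigma^*).
\end{equation*}
Then $y = \X(bF)$, so every minimizer satisfies $\A(\wh{\Sigma}) = \A(bF)$. This
means that $\tr(\wh{\Sigma}_{22}) = b$, $\wh{\Sigma}_{11} = 0$ and
$\wh{\Sigma}_{12} = 0$, and therefore
$\norm{\wh{\Delta}}_1 = (1 + \kappa) b + c = K \lambda$. Moreover,
\begin{equation*}
\eps / \sqrt{n} = \A(\wh{\Delta}) = - c \A(J) + (0, \tau b)
\end{equation*}
has squared norm $c^2 \phi^2 + \tau^2 b^2 = K \lambda^2$. Finally, by
\eqref{eq:example}, for all $M \in \sym^m$,
\begin{align*}
\frac{1}{n} \scp{\X^*(\eps)}{M}
&= - \lambda \big( \tr(M_{11}) + \kappa \tr(M_{22}) \big)
   + \lambda (1 + \kappa) \tr(M_{22}) \\
&= \lambda \big( \tr(M_{22}) - \tr(M_{11}) \big).
\end{align*}
Thus $\X^*(\eps)/n = \lambda \diag(-I_r, I_{m-r})$ and $\lambda_0 = \lambda$. \qed

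\section{Proof of Theorem \ref{theo:estimation}}\label{app:estimation}

The matrix $\Lambda = P \wh{\Delta} P = P \wh{\Sigma} P \in \TT^{\perp}$ is
\textsf{spd}, and $\wh{\Delta} - \Lambda \in \TT$. By \eqref{eq:phi}, we can write
\begin{equation*}
\wh{\Delta} = a E + \Lambda, \qquad \text{with} \quad a \geq 0, \quad E \in \TT,
\quad \norm{\A(E)}_2 = 1, \quad \norm{E}_1 \leq 1/\phi .
\end{equation*}
Project $\A(\wh{\Delta})$ onto the line spanned by $\A(E)$, so that
$\A(\wh{\Delta}) = s \A(E) + w$ with $w \perp \A(E)$. By \eqref{eq:mu} and
\eqref{eq:tau}, respectively,
\begin{align*}
a &= s - \scp{\A(E)}{\A(\Lambda)} \leq s + \frac{\mu}{\phi} \tr(\Lambda), \\
\tau \tr(\Lambda) &\leq \norm{\A((a - s) E + \Lambda)}_2 = \norm{w}_2 .
\end{align*}
Substituting these in turn into the triangle inequality gives
\begin{equation*}
\norm{\wh{\Delta}}_1 \leq \frac{a}{\phi} + \tr(\Lambda)
\leq \frac{s}{\phi} + (1 + \kappa) \tr(\Lambda)
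\leq \frac{1}{\phi} \, s + \frac{1 + \kappa}{\tau} \, \norm{w}_2 .
\end{equation*}
By the Cauchy--Schwarz inequality and \eqref{eq:basic},
\begin{equation*}
\norm{\wh{\Delta}}_1^2 \leq K \big( s^2 + \norm{w}_2^2 \big)
= K \norm{\A(\wh{\Delta})}_2^2 \leq K \lambda_0 \norm{\wh{\Delta}}_1 .
\end{equation*}
Hence $\norm{\wh{\Delta}}_1 \leq K \lambda_0$, and \eqref{eq:basic} then gives
$\norm{\A(\wh{\Delta})}_2^2 \leq K \lambda_0^2$. \qed

\end{document}
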